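# Sharp Scaling Laws in Width, Data and Training Time for Neural Operators, with Application to the Burgers and Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation theorems bound the size of a neural operator that can reach a given accuracy, but experiments suggest that the accuracy actually reached is set by the optimizer. We determine the error of the trained network. Let the inputs have $s>d/2$ derivatives in dimension $d$, and let the target operator be analytic. We train both layers of a randomly initialized network of width $m$ on $n$ examples, by $t$ steps of projected gradient descent. For every input distribution, the median test error of the best iterate is at most
$$\max\{m^{-s/d},\ n^{-s/d},\ t^{-s/(2s+d)}\},$$
up to an arbitrarily small loss in the exponents. This bound is attained whenever the operator has a Lipschitz inverse and the inputs are spread out like a Gaussian random field. In that case, no fully connected network trained by stable gradient descent from a zero readout has better exponents, whatever its depth, activation or amount of feature learning. The two-sided law holds for the trajectories of the viscous Burgers and two-dimensional Navier–Stokes equations, with an $H^1$-loss and initial data of any size.

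**Keywords:** neural operators, scaling laws, gradient descent, Sobolev spaces, lower bounds, Burgers' equation, Navier–Stokes equations

## 1 Introduction

The error of a trained neural operator depends on the size of the model, the amount of data and the length of training. Approximation theory sees only the first of these. Hao (2026) proposed $s/d$ as the benchmark exponent in model size for inputs in a ball of $H^s$ in dimension $d$. Her experiments on Burgers' equation gave a much smaller exponent, which she attributed to optimization and architectural bias, and she asked for guarantees that join approximation to training.

Some structure beyond Lipschitz continuity is needed for this. Lipschitz operators can require exponentially large networks (Lanthaler and Stuart, 2026). The polynomial bound stated for them by Hao treats the cost of approximating a Lipschitz function as independent of its number of variables, and we do not use it. We assume instead that the operator
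$$\mathcal G:\mathcal X\to\mathcal Y$$
is analytic, as many solution operators are.

For analytic operators there are algebraic approximation rates (Herrmann et al., 2022) and Barron-type estimates (Cao et al., 2026). There are also sample complexity bounds (Adcock et al., 2024; Reinhardt et al., 2024; Hoang et al., 2026), surveyed by Brugiapaglia et al. (2026). Chandramoorthy et al. (2026) give sample bounds for Fourier neural operators. These works concern constructed networks or exact risk minimizers. Nguyen and Mücke (2024) analyze gradient descent, but they assume source and capacity conditions for the tangent kernel, and their width exceeds the number of steps. Two-sided laws in width, data and time have been derived for linear models (Bordelon et al., 2024a; Lin et al., 2024; Paquette et al., 2024), and there are scaling laws for special teacher networks (Ren et al., 2025). To our knowledge, no such two-sided law was known for the solution operator of a nonlinear PDE.

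Write $\beta=s/d$. We prove the following.

1. **An upper bound for every input distribution** (Theorem 5). Gradient descent reaches error about $N^{-\beta}$ on all but a vanishing fraction of inputs, using about $N$ neurons, $N$ examples and $N^{2\beta+1}$ steps. We need no source condition, no independence between input coefficients and no smallness assumption. The width can be smaller than the square root of the number of steps.
2. **Lower bounds at every depth** (Theorem 7 and Corollary 8). For operators with a Lipschitz inverse and spread-out inputs, none of these three exponents can be improved by a fully connected network trained by stable gradient descent from a zero readout.
3. **An exact scaling law** (Theorem 9 and Corollary 11). For such operators, including the Burgers and Navier–Stokes trajectory maps, the best median test error within $t$ steps is
$$\min\{m,\ n,\ t^{1/(2\beta+1)}\}^{-\beta+o(1)}.$$

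The exponents agree with those that linear models predict. The difficulty is that both the target and the network are nonlinear, and the network is too narrow for the usual comparison with its tangent kernel. Our main step shows that *every* hidden layer near the initial one approximates the target at the optimal rate. A path-length estimate then keeps training among these hidden layers.

## 2 Sobolev Spaces and Operator Learning

This section states the assumptions, defines the training procedure, and proves a truncation lemma used throughout the upper bound.

### 2.1 Problem Setup

Let $\mathcal X,\mathcal Y$ be real separable Hilbert spaces, and let $(\phi_j)_{j\ge1}$ be an orthonormal basis of $\mathcal X$. Write $u_j=\langle u,\phi_j\rangle$, and let $P_k$ be the projection onto the first $k$ basis vectors. For fixed $\beta>1/2$, define the compact set
$$\mathcal B_R=\{u:\ \|u-P_ku\|\le R(k+1)^{-\beta}\text{ for all }k\ge0\}.$$
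If $\mathcal X=L^2(\mathbb T^d)$ with the trigonometric basis ordered by frequency, every ball of $H^s$ lies in some $\mathcal B_R$ with $\beta=s/d$. The condition $\beta>1/2$ then reads $s>d/2$. By Cauchy–Schwarz on dyadic blocks, it implies that $\sum_j|u_j|$ is bounded on $\mathcal B_R$.

The upper bound uses two assumptions.

- **(A1)** $\mu$ is a Borel probability measure on a compact set $\mathcal K\subset\mathcal B_R$.
- **(A2)** $\mathcal G:\mathcal K\to\mathcal Y$ has a holomorphic extension, bounded by $M$, to the $\delta$-neighborhood of $\mathcal K$ in the complexification of $\mathcal X$.

Here $\delta>0$ may be arbitrarily small. The lower bounds use two more.

- **(A3)** There is $c_0>0$ with $\|\mathcal G(u)-\mathcal G(v)\|\ge c_0\|u-v\|$ on $\mathcal K$.
- **(A4)** For each $\kappa>0$ and all large $k$, every ball of radius $k^{-\beta-\kappa}$ has $\mu$-measure at most $e^{-k}$.

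The *median error* of a map $\Psi$ is the median of $\|\mathcal G(u)-\Psi(u)\|$ for $u\sim\mu$.

### 2.2 The Network and Its Training

For $w\in\mathbb R^{m+1}$, put $\sigma(w,u)=\tanh\big(w\cdot(1,u_1,\dots,u_m)\big)$. The network is
$$\mathcal G_\theta(u)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(w_i,u),\qquad a_i\in\mathcal Y. \tag{1}$$
Its parameters are $\theta=(A,W)=((a_i),(w_i))$, with the Hilbert norm. Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$, and let
$$\mathcal L(\theta)=\tfrac12\|\mathcal G_\theta-\mathcal G\|_{L^2(\mu_n)}^2 .$$
We start from $A^0=0$ and independent $w_i^0\sim\mathcal N(0,I)$, independent of the data. With a constant step $h$, we iterate
$$\theta^{k+1}=\Pi\big(\theta^k-h\nabla\mathcal L(\theta^k)\big). \tag{2}$$
The map $\Pi$ projects each $w_i$ onto the unit ball around $w_i^0$ and leaves $A$ unchanged. By induction, the $a_i$ stay in the span of the $n$ training outputs, so the iteration is finite-dimensional.

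### 2.3 Low and High Modes

In Sections 2–4, $N$ is large, $m\ge N$ and $L=\log N$. A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. For a random quantity, "at most $N^{o(1)}$ w.o.p." means at most $N^\kappa$ w.o.p. for each fixed $\kappa>0$. Estimates depend only on $\beta,R,\delta,M$ and the fixed parameters of the statement. In particular, they are uniform in $m,n,\mu$ and $u\in\mathcal K$.

Fix $\eta>0$ with $(1-7\eta)\beta>1/2$, and set
$$J=\lceil L^{1-7\eta}\rceil,\quad p=\lceil L/\sqrt{\log L}\rceil,\quad \zeta=L^{1-\eta},\quad B=3L^{3\eta},\quad\lambda=N^{-2\beta-1}.$$
Then $C^p$, $L^{CJ}$, $e^{C\zeta}$ and $e^{CJB^2}$ are $N^{o(1)}$, while $L^{-cp}$ and $\exp(-L^{1+c})$ are negligible.

Split the encoded input into $x=(u_1,\dots,u_J)$ and $y=(u_{J+1},\dots,u_m)$. Then
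$$|y|^2\le R^2J^{-2\beta}\le L^{-1-c}. \tag{3}$$
Split $w=(b,w',w'')$ in the same way, so that $\sigma(w,u)=\tanh(b+w'\cdot x+w''\cdot y)$. Define
$$\Omega=\{w:|(b,w')|_\infty\le B\}\ \subset\ \Omega^*=\{w:|(b,w')|_\infty\le L\}.$$
Expectations over $w$ are standard Gaussian. We will use $\|w''\cdot v\|_{L^q}\le C\sqrt q\,|v|$ for complex vectors $v$.

As is usual for holomorphic maps (see Cohen and DeVore, 2016), we expand only in the small variables $y$. Put $J_1=L^{1/(2\beta)}$ and $k_j=\lceil\log(j/J_1)\rceil$ for $J<j\le m$. Define
$$\Lambda=\Big\{\alpha\in\mathbb N_0^{m-J}:\sum_jk_j\alpha_j\le L\Big\},\qquad y(z)=(z^{k_j}u_j)_{J<j\le m},\qquad \rho=e^{\beta-1/\log\log L}.$$
For a function $f$ of $y$, let $f_\Lambda$ be the part of its Taylor series at $0$ with exponents in $\Lambda$.

**Lemma 1 (Truncation).** *We have $\#\Lambda\le N^{1+o(1)}$, and $|\alpha|\le p$ on $\Lambda$. Moreover, $p|y(z)|^2=o(1)$ uniformly for $|z|\le\rho$. If $f$ is Hilbert-valued and holomorphic on a ball containing all these points $y(z)$, then*
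$$\|f(y)-f_\Lambda(y)\|^2\le N^{-2\beta+o(1)}\int_0^1\|f(y(\rho e^{2\pi i\vartheta}))\|^2\,d\vartheta .$$

*Proof.* Since $k_j\ge\log(J/J_1)\ge c\log L$, we have $|\alpha|\le L/(c\log L)\le p$. For each fixed $a>0$,
$$\#\Lambda\le e^{(1+a)L}\prod_{j>J}\big(1-(J_1/j)^{1+a}\big)^{-1}\le N^{1+a}e^{2J_1/a}.$$
This gives the count, because $J_1=o(L)$.

Indices with $k_j=k$ satisfy $j>J_1e^{k-1}$. Hence
$$|y(z)|^2\le\sum_{k\ge1}\rho^{2k}R^2(J_1e^{k-1})^{-2\beta}\le C\,\frac{\log\log L}{L}=o(1/p).$$

Finally, write $f(y(z))=\sum_kf_kz^k$. Then $f(y)=\sum_k f_k$ and $f_\Lambda(y)=\sum_{k\le L}f_k$. Apply Cauchy's formula on $|z|=\rho$ and use $\sum_{k>L}\rho^{-k}\le N^{-\beta+o(1)}$. ∎

## 3 Approximation by Gaussian Neurons

We first write $\mathcal G$ approximately as an average of neurons drawn from the initial distribution. As in Barron (1993), we pass through plane waves. To reach the optimal width later, we must use only neurons in $\Omega$. Two lemmas make this possible. Below, $H_\alpha$ denotes the orthonormal Hermite polynomials (Appendix A.1), and $\mathcal Q=[-L^{1+\eta},L^{1+\eta}]^J$.

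**Lemma 2 (Bounded frequencies).** *Let $f$ be Hilbert-valued, holomorphic and bounded by $1$ on the complex $\delta/2$-neighborhood of $P_J\mathcal K\subset\mathbb R^J$. There is a function $\tilde f$ on $\mathcal Q$, bounded by $C^J$, such that $f(x)=\int_{\mathcal Q}\tilde f(\omega)e^{i\omega\cdot x}d\omega$ on $P_J\mathcal K$ up to a negligible error.*

*Proof.* Put $\delta'=\delta/2$. Restrict $f$ to real arguments and extend it by zero to $\mathbb R^J$. Its Fourier transform is bounded by $C^J$. Let $Z\sim\mathcal N(0,I_J)$, and set
$$k=\lceil L^{1+\eta/2}\rceil,\qquad \tau=\frac{\delta'}{7\sqrt k},\qquad r(Z)=\sum_{|\alpha|<k}H_\alpha(0)H_\alpha(Z).$$
Then $\mathbb Er^2\le k^J$, and $\mathbb E[r(Z)\pi(Z)]=\pi(0)$ for polynomials $\pi$ of degree below $k$. Define $f_1(x)=\mathbb E[r(Z)f(x+\tau Z)]$.

For $x\in P_J\mathcal K$, the term of degree $l$ in the Taylor series of $v\mapsto f(x+v)$ has norm at most $(|v|/\delta')^l$. Treating $|v|\le\delta'/2$ and $|v|>\delta'/2$ separately, we see that $f(x+v)$ differs from its Taylor polynomial of degree $k-1$ by at most $3(2|v|/\delta')^k$ for every real $v$. Since $\mathbb E|Z|^{2k}\le(3k)^k$, Cauchy–Schwarz gives
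$$\|f_1(x)-f(x)\|\le3k^{J/2}2^{-k},$$
which is negligible.

By Appendix A.1, the map $f\mapsto f_1$ is the Fourier multiplier
$$\mathbb E[r(Z)e^{i\tau\omega\cdot Z}]=e^{-a}\sum_{2l<k}\frac{a^l}{l!}\le\min\{1,2^ke^{-a/2}\},\qquad a=\tfrac12\tau^2|\omega|^2.$$
Outside $\mathcal Q$ we have $a\ge cL^{1+3\eta/2}$. The integral of the multiplier over that region is therefore at most $2^k(C/\tau)^J\exp(-cL^{1+3\eta/2})$, which is negligible. Fourier inversion proves the lemma. ∎

**Lemma 3 (Bounded biases).** *There is $\chi:[-B,B]\to\mathbb C$, bounded by $N^{o(1)}$, such that $e^{i\zeta\xi}=\int_{-B}^B\chi(b)\tanh(\xi+b)\,db$ for $|\xi|\le B/3$, up to a negligible error.*

*Proof.* We have
$$e^{i\zeta\xi}=\frac{\sinh(\pi\zeta/2)}{\pi\zeta}\int_{\mathbb R}\operatorname{sech}^2(\xi+b)\,e^{-i\zeta b}\,db.$$
Truncate to $|b|\le L^2$ and integrate by parts. Up to a negligible error, this writes $e^{i\zeta\xi}$ as the integral of $\tanh(\xi+b)$ against a complex measure in $b$. The measure does not depend on $\xi$, and its total variation is $N^{o(1)}$. It remains to move it into $[-B,B]$.

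Put $a=\tanh\xi$, $v=\tanh b$ and $k=\lceil L^2e^{2B/3}\rceil=N^{o(1)}$. Since $|a|\le1-e^{-2B/3}$,
$$\tanh(\xi+b)=\frac{a+v}{1+av}=(a+v)\sum_{l<k}(-av)^l+O(e^{-L^2}).$$
Let $K(v,v')$ be the reproducing kernel for polynomials of degree at most $k$ in $L^2(-\tanh B,\tanh B)$. Since $1/\tanh B\le1+k^{-2}$, Appendix A.2 gives $|K|\le Ck^2$ on $[-1,1]^2$. Hence, for every real $b$,
$$\tanh(\xi+b)=\int_{-B}^BK(\tanh b,\tanh b')\operatorname{sech}^2(b')\tanh(\xi+b')\,db'+O(k^2e^{-L^2}).$$
Integrating against the measure above gives $\chi$. ∎

**Theorem 4 (Integral representation).** *Assume (A1) and (A2). There is $g:\mathbb R^{m+1}\to\mathcal Y$, supported in $\Omega$, with*
$$\mathbb E\|g(w)\|^2\le N^{1+o(1)},\qquad \sup_{u\in\mathcal K}\big\|\mathcal G(u)-\mathbb E[g(w)\sigma(w,u)]\big\|\le N^{-\beta+o(1)}.$$

*Proof. Step 1: high modes.* Cauchy's estimate gives $\|\mathcal G(u)-\mathcal G(P_mu)\|\le CN^{-\beta}$. Consider
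$$F(x,y)=\mathcal G(x+y)\exp\Big(\tfrac12\zeta^2\sum_jy_j^2\Big).$$
For complex $x$ within $\delta/2$ of $P_J\mathcal K$ and complex $y$ with $|y|\le\sqrt p/\zeta=o(1)$, this function is holomorphic and bounded by $Me^{p/2}$. Since $\zeta\le p$, this ball contains the points $y(z)$ of Lemma 1. Write
$$F_\Lambda(x,y)=\sum_{\alpha\in\Lambda}c_\alpha(x)\frac{(i\zeta y)^\alpha}{\sqrt{\alpha!}}.$$
The polydisc $|y_j|\le\sqrt{\alpha_j}/\zeta$ lies in the same ball. Cauchy's estimate on it, together with $\alpha!\le\prod_j\alpha_j^{\alpha_j}$, gives $\|c_\alpha(x)\|\le Me^{p/2}$. By Lemma 1 and Appendix A.1,
$$\Big\|\mathcal G(u)-\sum_{\alpha\in\Lambda}c_\alpha(x)\,\mathbb E\big[H_\alpha(w'')e^{i\zeta w''\cdot y}\big]\Big\|\le N^{-\beta+o(1)}.$$

*Step 2: low modes.* Apply Lemma 2 to each $c_\alpha$, after scaling. Up to a negligible error, the sum above becomes
$$\int_{\mathcal Q}\mathbb E\big[\Theta(\omega,w'')\,e^{i\omega\cdot x+i\zeta w''\cdot y}\big]d\omega,\qquad \Theta(\omega,w'')=\sum_{\alpha\in\Lambda}\tilde c_\alpha(\omega)H_\alpha(w'').$$
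Orthonormality gives $\mathbb E\|\Theta(\omega,w'')\|^2\le N^{1+o(1)}$ for every $\omega$.

*Step 3: from waves to neurons.* Substitute $\omega=\zeta w'$. Then $|w'|_\infty\le L^{2\eta}$, so $|w'\cdot x|\le CL^{2\eta}$. By (3), $|w''\cdot y|\le1$ w.o.p., and on this event Lemma 3 applies to $\xi=w'\cdot x+w''\cdot y$. Off the event, both sides in Lemma 3 are bounded by $N^{o(1)}$. By Cauchy–Schwarz, replacing the wave by the integral of Lemma 3 costs a negligible error.

Extend $\chi$ and $\Theta$ by zero, let $\gamma$ be the Gaussian density of $(b,w')$, and put
$$g(w)=\operatorname{Re}\big[\zeta^J\chi(b)\,\Theta(\zeta w',w'')\big]\big/\gamma(b,w').$$
This function is supported in $\Omega$ and gives the required approximation. On $\Omega$ we have $1/\gamma\le e^{CJB^2}=N^{o(1)}$, which gives the norm bound. ∎

## 4 Quantitative Error Bounds for Gradient Descent

We now pass from the infinite average to a trained finite network. Sampling the integral in Theorem 4 directly would require width about $N^{2\beta+1}$. We show that width about $N$ is enough, even though the hidden layer moves.

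**Theorem 5 (Upper bound).** *Assume (A1) and (A2). There is $h_0=h_0(R,M)>0$ such that the following holds for fixed $0<h\le h_0$ and $0<\varepsilon<1$. Let $t\in\mathbb N$ and*
$$N=t^{1/(2\beta+1)},\qquad m\ge N^{1+\varepsilon},\qquad n\ge N.$$
*With overwhelming probability over the data and the initialization, there is a set $E\subset\mathcal K$ with*
$$\mu(\mathcal K\setminus E)\le\frac{N^{1+\varepsilon}}n,\qquad \Big(\int_E\|\mathcal G-\mathcal G_{\theta^t}\|^2d\mu\Big)^{1/2}\le N^{-\beta+\varepsilon},$$
*and $\|\theta^k-\theta^0\|^2\le N^{1+\varepsilon}$ for all $k\le t$. If also $m\ge t^{3/2}$, then w.o.p. the projection in (2) is inactive throughout these steps.*

Step 2 of the proof combines the duality argument of Bach (2017) with the small-ball method of Koltchinskii and Mendelson (2015). Step 5 adapts the outlier removal of Dunagan and Vempala (2004).

*Proof.* Put $\bar\mu=(\mu+\mu_n)/2$. In Steps 1–3 we condition on the data.

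*Step 1: polynomial neurons.* Since $\tanh$ is bounded on $|\operatorname{Im}\xi|\le3/2$, the functions $\tanh^{(k)}/k!$ are bounded on $|\operatorname{Im}\xi|\le1/2$, uniformly in $k$. By Appendix A.2, there are real polynomials $\pi_k$ of degree at most $L^4$ that approximate them within $Ce^{-cL^2}$ on $[-L^2,L^2]$. In particular, $|\pi_k|\le C$ there. Define
$$Q(w,u)=\sum_{k<p}\pi_k(b+w'\cdot x)\,(w''\cdot y)^k .$$
If $w$ is within distance $1$ of $\Omega^*$ and $x\in[-R,R]^J$, then $|b+w'\cdot x|\le L^2$. With $V=|w''\cdot y|+|y|$, Taylor's formula on the real line gives
$$e(w,u):=\sup_{|\Delta|\le1}\big|\sigma(w+\Delta,u)-1_{\Omega^*}(w)Q(w+\Delta,u)\big|\le 1_{w\notin\Omega^*}+CV^p+Ce^{-cL^2}\sum_{k<p}V^k .$$
By (3), $\|V^k\|_{L^2}\le(C\sqrt p\,|y|)^k\le L^{-ck}$ for $k\le p$. Thus $\mathbb E\,e(w,u)^2$ is negligible.

Set
$$\widetilde{\mathcal G}_\theta=m^{-1/2}\sum_ia_i1_{\Omega^*}(w_i^0)\,Q(w_i,\cdot).$$
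Apply Markov's inequality to $m^{-1}\sum_i\int e(w_i^0,u)^2d\bar\mu$, and then Cauchy–Schwarz. We find that w.o.p.
$$\|\mathcal G_\theta-\widetilde{\mathcal G}_\theta\|_{L^2(\bar\mu)}\le N^{-\beta-1}\|A\|\quad\text{whenever }\max_i|w_i-w_i^0|\le1. \tag{4}$$

*Step 2: every nearby hidden layer approximates $\mathcal G$.* Let
$$\mathcal W=\{W:\ \max_i|w_i-w_i^0|\le1,\ \ \|W-W^0\|^2\le mN^{-\varepsilon/2}\}.$$
We claim that w.o.p. every $W\in\mathcal W$ admits output weights $A_W$ with
$$\|A_W\|^2\le N^{1+o(1)},\qquad\|\mathcal G-\mathcal G_{(A_W,W)}\|_{L^2(\bar\mu)}\le N^{-\beta+o(1)}, \tag{5}$$
uniformly in $W$.

Let $\mathcal P$ be the space of polynomials in $w$ of degree at most $L^4$ in each coordinate of $(b,w')$ and total degree at most $p$ in $w''$. Write $\|F\|_q^q=\mathbb E[1_\Omega|F|^q]$, and put $r=N^{-\varepsilon/6}$. There is $1\le\Gamma\le N^{o(1)}$ such that, for all $F\in\mathcal P$,
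$$\|F\|_4^4\le\Gamma\|F\|_2^4,\qquad\sum_{k\ge1}r^{2k}\|\nabla^kF\|_2^2\le\Gamma r^2\|F\|_2^2. \tag{6}$$
Here tensors carry the Euclidean norm.

To prove (6), replace the Gaussian weight of $(b,w')$ by the uniform probability measure on $[-B,B]^{J+1}$. This changes the norms by factors $N^{o(1)}$. Expanding in Legendre polynomials of $(b,w')$ and using hypercontractivity in $w''$ bounds the $L^4$ norm by $(L^4+1)^{J+1}3^{p/2}$ times the $L^2$ norm. For the new measure, the derivative bounds of Appendices A.1 and A.2 give $\|\nabla F\|^2\le L^{18}\|F\|^2$. Since $\mathcal P$ is closed under differentiation, $\|\nabla^kF\|^2\le L^{18k}\|F\|^2$. Summing proves (6).

For real $f\in L^2(\bar\mu)$, put
$$F_f(w)=\int Q(w,u)f(u)\,d\bar\mu(u)\ \in\mathcal P.$$
Let $\Sigma$ be the second-moment operator of the random vector $1_\Omega(w)Q(w,\cdot)\in L^2(\bar\mu)$. Then $\langle\Sigma f,f\rangle=\|F_f\|_2^2$.

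The truncation $Q_\Lambda(w,\cdot)$ lies in a fixed space of dimension at most $(L^4+1)^J\#\Lambda\le N^{1+o(1)}$. For $k<p$ and $|z|\le\rho$, Lemma 1 gives $\|(w''\cdot y(z))^k\|_{L^2}\le2^{-k}$. The same lemma then yields $\mathbb E[1_\Omega|Q-Q_\Lambda|^2]\le N^{-2\beta+o(1)}$ for each $u$. By Appendix A.3,
$$\operatorname{tr}\big[\Sigma(\Sigma+\lambda)^{-1}\big]\le N^{1+o(1)}. \tag{7}$$

Define a linear map and a Lipschitz function by
$$T_wf=1_\Omega(w)\Big(F_f(w),\ \big(r^k\nabla^kF_f(w)\big)_{k\ge1}\Big),\qquad\varphi(a,v)=\min\{1,(|a|-2|v|)_+\}.$$
Taylor's formula and Cauchy–Schwarz show that
$$\varphi(T_wf)\le1_\Omega(w)\,|F_f(w+\Delta)|\qquad\text{for }|\Delta|\le r. \tag{8}$$
Let $\mathcal F=\{f:\|F_f\|_2=1,\ \lambda\|f\|^2\le1\}$. For $f\in\mathcal F$, the Paley–Zygmund inequality and (6) give $\mathbb P(1_\Omega|F_f|\ge1/2)\ge9/(16\Gamma)$. Therefore
$$\mathbb E\varphi(T_wf)\ge\frac1{4\Gamma}-2r\sqrt\Gamma\ge\frac1{5\Gamma}.$$

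On $\mathcal F$ we have $\|(\Sigma+\lambda)^{1/2}f\|^2\le2$. By (6) and (7),
$$\mathbb E\|T_w(\Sigma+\lambda)^{-1/2}\|_{\rm HS}^2\le N^{1+o(1)}.$$
Apply Appendix A.4 with $a=N^{-1/4}$. Since $m\ge N^{1+\varepsilon}$, w.o.p.
$$\frac1m\sum_i\varphi(T_{w_i^0}f)\ge\frac1{6\Gamma}\qquad\text{for all }f\in\mathcal F.$$

If $W\in\mathcal W$, at most $mN^{-\varepsilon/6}$ indices have $|w_i-w_i^0|>r$. Discarding them leaves at least $1/(7\Gamma)$ in this average, because $\varphi\le1$. Apply (8) to the other indices, and then Cauchy–Schwarz. By homogeneity,
$$\|F_f\|_2^2\le\frac{49\Gamma^2}{m}\sum_i1_\Omega(w_i^0)F_f(w_i)^2+\lambda\|f\|^2\qquad\text{for all }f\text{ and all }W\in\mathcal W. \tag{9}$$
(If no multiple of $f$ lies in $\mathcal F$, the last term alone suffices.)

Let $g_0$ be a coordinate, in an orthonormal basis of $\mathcal Y$, of the function $g$ of Theorem 4. The functional $f\mapsto\mathbb E[g_0F_f]$ is bounded by $\|g_0\|_2$ times the square root of the right side of (9). The Riesz representation theorem therefore gives $a\in\mathbb R^m$ and $f_0\in L^2(\bar\mu)$, with $|a|^2+\|f_0\|^2\le\|g_0\|_2^2$, such that
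$$\mathbb E[g_0(w)Q(w,\cdot)]=\frac{7\Gamma}{\sqrt m}\sum_ia_i1_\Omega(w_i^0)Q(w_i,\cdot)+\sqrt\lambda\,f_0 .$$
Collect the coordinates. We obtain $A_W$ with $\|A_W\|^2\le49\Gamma^2\,\mathbb E\|g\|^2$, and a remainder of squared norm at most $\lambda\,\mathbb E\|g\|^2\le N^{-2\beta+o(1)}$. Step 1 lets us replace $Q$ by $\sigma$ on both sides. Theorem 4 now gives (5).

*Step 3: descent.* Write
$$\mathcal L_k=\mathcal L(\theta^k),\qquad d_k=\theta^{k+1}-\theta^k,\qquad\ell_k=\sum_{j<k}\|d_j\|,\qquad S_k=\sum_{j<k}\mathcal L_j.$$
On the convex set $\{\|A\|\le\sqrt m\}$, direct differentiation bounds the first two derivatives of $\theta\mapsto\mathcal G_\theta(u)$ by a constant depending only on $R$. So if $\theta$ and $\theta+d$ lie in this set and $\mathcal L(\theta)\le M^2/2$, then
$$\mathcal L(\theta+d)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),d\rangle+C_1\|d\|^2,\qquad C_1=C_1(R,M).$$
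A projected step satisfies $\langle\nabla\mathcal L(\theta^j),d_j\rangle\le-\|d_j\|^2/h$. Also, $\|\nabla_A\mathcal L\|\le\sqrt{2\mathcal L}$ and $\mathcal L_0\le M^2/2$. Take $h_0=\min\{1/M,1/(2C_1)\}$.

Let $1\le k\le t$, and suppose inductively that $\ell_j^2\le mN^{-\varepsilon/2}$ for all $j<k$. Successively for $j=0,\dots,k-1$, we get $W^j\in\mathcal W$, $\|A^{j+1}\|\le\ell_j+1\le\sqrt m$, and
$$\|d_j\|^2\le2h(\mathcal L_j-\mathcal L_{j+1}).$$
Cauchy–Schwarz and summation by parts give
$$\ell_k^2\le\sum_{j<k}\frac1{j+1}\ \sum_{j<k}(j+1)\|d_j\|^2\le2h(1+\log k)\,S_k. \tag{10}$$

By (5), we have $\|A_W\|\le a_*$ and $\mathcal L(A_W,W)\le\mathcal L_*$ on $\mathcal W$, where $a_*^2=N^{1+o(1)}$ and $\mathcal L_*=N^{-2\beta+o(1)}$. The loss is convex in $A$, so
$$h(\mathcal L_j-\mathcal L_*)\le\langle A^j-A^{j+1},A^j-A_{W^j}\rangle\le\tfrac12\big(\|A^j\|^2-\|A^{j+1}\|^2+\|d_j\|^2\big)+a_*\|d_j\|.$$
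Sum over $j<k$, and use $A^0=0$ and (10):
$$h(S_k-k\mathcal L_*)\le h\mathcal L_0+a_*\ell_k\le h\mathcal L_0+\tfrac12hS_k+a_*^2(1+\log k).$$
Since $k\le N^{2\beta+1}$, we obtain $S_k\le N^{1+o(1)}$. Then (10) gives $\ell_k^2\le N^{1+o(1)}\le mN^{-\varepsilon/2}$, which closes the induction. The losses decrease, so
$$\ell_t^2\le N^{1+o(1)},\qquad\mathcal L_t\le S_t/t\le N^{-2\beta+o(1)}. \tag{11}$$

To control the projection, put $U=h\sum_{j<t}\sqrt{2\mathcal L_j}$. Then $\|a_i^k\|\le U/\sqrt m$ for $k\le t$, and hence
$$h\sum_{j<t}|\nabla_{w_i}\mathcal L(\theta^j)|\le CU^2/m\le CtS_t/m.$$
If $m\ge t^{3/2}$, this tends to zero because $2\beta+1>2$. No $w_i$ then reaches the boundary of its ball.

*Step 4: one feature map for all hidden layers.* Let $(q_\iota)$ be the tensor Legendre polynomials of degree at most $L^4$ in each variable, orthonormal for the uniform probability measure on $[-R,R]^J$. Write $v_i=(w_i^0)''$, and define the finite-dimensional vector
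$$\Phi(u)=\Phi(x,y)=m^{-1/2}\Big(q_\iota(x)\,(v_i\cdot y)^k\,y^{\otimes l}\Big)_{i\le m,\ \iota,\ k+l<p}.$$
Suppose that $w_i^0\in\Omega^*$ and $w_i=w_i^0+\Delta_i$ with $|\Delta_i|\le1$. Then
$$Q(w_i,u)=\sum_{k+l<p}\binom{k+l}{l}\pi_{k+l}(b_i+w_i'\cdot x)\,(v_i\cdot y)^k\,\big\langle(\Delta_i'')^{\otimes l},y^{\otimes l}\big\rangle .$$
The factor $\pi_{k+l}$ is bounded by $C$ on $[-R,R]^J$, so its Legendre coefficients have Euclidean norm at most $C$. Thus, for every $\theta$ as in (4), there is a linear map $\mathcal A_\theta$ with
$$\widetilde{\mathcal G}_\theta=\mathcal A_\theta\Phi,\qquad\|\mathcal A_\theta\|_{\rm HS}\le C2^p\|A\|. \tag{12}$$

For $|z|\le\rho$,
$$|\Phi(x,y(z))|^2\le(L^4+1)^{2J}\,\frac1m\sum_i\sum_{k,l<p}|v_i\cdot y(z)|^{2k}|y(z)|^{2l}.$$
Since $p|y(z)|^2=o(1)$, every fixed moment of the right side, over $W^0$, is at most $N^{o(1)}$. The same holds after averaging over $u$ and $z$. Markov's inequality and Lemma 1 give, w.o.p.,
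$$\int|\Phi|^2d\mu\le N^{o(1)},\qquad\int|\Phi-\Phi_\Lambda|^2d\mu\le N^{-2\beta+o(1)}.$$
The map $\Phi_\Lambda$ takes values in a subspace of dimension at most $(L^4+1)^J\#\Lambda\le N^{1+o(1)}$.

For $E\subset\mathcal K$, put
$$\Sigma_E=\int_E\Phi\Phi^{\top}d\mu,\qquad D(E)=\log\det(I+\Sigma_E/\lambda).$$
Appendix A.3 now gives $D(\mathcal K)\le N^{1+o(1)}$ w.o.p.

*Step 5: generalization.* Condition on $W^0$, and let $T=n/L^2$. Starting from $E_0=\mathcal K$, define
$$E_{j+1}=\{u\in E_j:\ \Phi(u)^\top(\Sigma_{E_j}+\lambda)^{-1}\Phi(u)\le T\},\qquad E=\bigcap_jE_j .$$
Concavity of $\log\det$ gives
$$D(E_j)-D(E_{j+1})\ge\int_{E_j\setminus E_{j+1}}\Phi^\top(\Sigma_{E_j}+\lambda)^{-1}\Phi\,d\mu\ge T\mu(E_j\setminus E_{j+1}).$$
Hence $\mu(\mathcal K\setminus E)\le D(\mathcal K)/T\le N^{1+o(1)}/n$.

Since $\Sigma_{E_j}\to\Sigma_E$, the vector $\psi=1_E(\Sigma_E+\lambda)^{-1/2}\Phi$ satisfies $|\psi|^2\le T$. Its second-moment matrix is at most $I$ and has trace at most $D(\mathcal K)$. The set $E$ does not depend on the data, so Appendix A.5 applies to the sampled matrices $\psi\psi^\top$. It gives, w.o.p.,
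$$\Sigma_E\preceq2\int\Phi\Phi^\top d\mu_n+\lambda I. \tag{13}$$

*Conclusion.* Let $\theta^*=(A_{W^0},W^0)$ and $\mathcal A=\mathcal A_{\theta^t}-\mathcal A_{\theta^*}$. By (13),
$$\int_E\|\mathcal A\Phi\|^2d\mu\le2\int\|\mathcal A\Phi\|^2d\mu_n+\lambda\|\mathcal A\|_{\rm HS}^2 .$$
Both terms on the right are at most $N^{-2\beta+o(1)}$, by (4), (5), (11) and (12). By (4) and (5), $\mathcal A\Phi$ differs from $\mathcal G_{\theta^t}-\mathcal G$ by at most $N^{-\beta+o(1)}$ in $L^2(\mu)$. This proves the error bound, and (11) gives the bound on the parameters. ∎

**Remark 6 (Scope of the bound).** For arbitrary distributions an exceptional set is unavoidable. Let $\mu$ put mass $1/n$ at $R\phi_1$ and the rest at $0$. With probability bounded below, the data do not distinguish the targets $u\mapsto u$ and $u\mapsto-u$. So no method can guarantee root-mean-square error $o(n^{-1/2})$ on all of $\mathcal K$.

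## 5 Lower Bounds and the Scaling Law

The lower bounds hold for a much larger class than (1). Fix a depth $H$ and a constant $C_0$, and consider
$$\Psi(u)=Az_H(u),\qquad z_l(u)=\sigma_l\big(W_lz_{l-1}(u)+b_l\big),\qquad z_0(u)=u. \tag{14}$$
The $\sigma_l$ are arbitrary $1$-Lipschitz maps, and the widths and biases are unrestricted. We assume that the initial weights satisfy $A^0=0$ and $\|W_l^0\|_{\rm op}\le C_0$. Distances between parameters are measured by the Hilbert–Schmidt norms of the weight matrices:
$$\|\theta-\theta^0\|^2=\|A\|_{\rm HS}^2+\sum_l\|W_l-W_l^0\|_{\rm HS}^2.$$

Normalizations can be absorbed by taking $\sigma_l(v)=m^{-1/2}\sigma(\sqrt m\,v)$ for a $1$-Lipschitz scalar activation $\sigma$. Learning rates of order $1/m$ for the $W_l$ then give the tangent-kernel scaling. Learning rates of order one give the feature-learning scaling (Yang et al., 2023).

**Theorem 7 (Lower bound).** *Assume (A1)–(A4), and fix $\varepsilon>0$. For all large $N$, every network (14) with*
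$$\operatorname{rank}A\le N\qquad\text{or}\qquad\|\theta-\theta^0\|^2\le N$$
*satisfies $\mu\{u:\|\mathcal G(u)-\Psi(u)\|\le N^{-\beta-\varepsilon}\}\le e^{-N}$.*

The first case is a version of the known obstruction to linear reconstruction (Lanthaler et al., 2022). The second says that accuracy requires the weights to travel far.

*Proof.* Put $\tau=N^{-\beta-\varepsilon}$, and let $E$ be the set in the statement.

*Step 1: a low-dimensional summary.* We find a map $T$ from $E$ to a Euclidean space of dimension at most $CN$, with $\operatorname{diam}T(E)\le N^C$, such that
$$\|\Psi(u)-\Psi(v)\|\le\tfrac{c_0}2\|u-v\|+C|T(u)-T(v)|. \tag{15}$$
In the first case, take $T=\Psi$, which is bounded by $M+1$ on $E$.

In the second case, let $\kappa=\min\{1,\frac12c_0(C_0+1)^{-H}\}$. By the singular value decomposition, we can write
$$W_l-W_l^0=U_l+V_l,\qquad A=U_{H+1}+V_{H+1},$$
where $\operatorname{rank}U_l\le N/\kappa^2$, $\|U_l\|_{\rm op}\le\sqrt N$ and $\|V_l\|_{\rm op}\le\kappa$. Put $T(u)=(U_lz_{l-1}(u))_{l\le H+1}$. This map has Lipschitz constant at most $N^C$. Moreover,
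$$\|z_l(u)-z_l(v)\|\le(C_0+1)\|z_{l-1}(u)-z_{l-1}(v)\|+|T(u)-T(v)|,$$
$$\|\Psi(u)-\Psi(v)\|\le\kappa\|z_H(u)-z_H(v)\|+|T(u)-T(v)|.$$
Iterating gives (15).

*Step 2: covering.* For $u,v\in E$, (A3) and (15) give
$$\tfrac{c_0}2\|u-v\|\le2\tau+C|T(u)-T(v)|.$$
Cover $T(E)$ by $\exp(CN\log N)$ sets of diameter $\tau$. Then $E$ is covered by the same number of balls of radius $C\tau$. For $k=\lceil N\log^2N\rceil$, this radius is below $k^{-\beta-\varepsilon/2}$. By (A4), $\mu(E)\le\exp(CN\log N-k)\le e^{-N}$. ∎

Gradient descent on the squared loss keeps the range of $A$ in the span of the training outputs. If the last hidden layer has width $m$, then $\operatorname{rank}A\le\min\{m,n\}$ at all times. Thus the exponents in width and data cannot exceed $\beta$.

For training time we bound the distance traveled, following an idea of Wojtowytsch and E (2020). Call a run with training losses $\mathcal L_k\ge0$ *stable* if
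$$\|\theta^{k+1}-\theta^k\|^2\le C_0(\mathcal L_k-\mathcal L_{k+1})\quad\text{for all }k.$$
This is the usual sufficient-decrease property of gradient descent with bounded learning rates.

**Corollary 8 (Limit on training speed).** *Assume (A1)–(A4), and let $\gamma>\beta/(2\beta+1)$. For large $t$, no stable run of a network (14) has both $\mathcal L_k\le C_0(1+k)^{-2\gamma}$ for all $k<t$ and median error at most $C_0t^{-\gamma}$ at step $t$.*

*Proof.* The computation in (10) gives
$$\|\theta^t-\theta^0\|^2\le C_0(1+\log t)\sum_{k<t}\mathcal L_k\le t^{1/(2\beta+1)}$$
for large $t$. By Theorem 7, the median error is at least $t^{-(\beta+\varepsilon)/(2\beta+1)}$. For small $\varepsilon$, this exceeds $C_0t^{-\gamma}$. ∎

For the network (1), the upper and lower bounds meet with no hypothesis on the run.

**Theorem 9 (Scaling law).** *Assume (A1)–(A4), and fix $0<h\le h_0$ and $\varepsilon,q>0$. Let $N_*=\min\{m,n,t^{1/(2\beta+1)}\}$ be large. With probability at least $1-N_*^{-q}$, the iterates (2) satisfy*
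$$N_*^{-\beta-\varepsilon}\le\min_{k\le t}\ \big(\text{median error of }\mathcal G_{\theta^k}\big)\le N_*^{-\beta+\varepsilon}.$$
*If $n\ge N_*^{2\beta+2}$, the same bounds hold for $\min_{k\le t}\|\mathcal G-\mathcal G_{\theta^k}\|_{L^2(\mu)}$.*

*Proof.* Let $\kappa>0$ be small compared with $\varepsilon$.

*Step 1: upper bound.* Take $k=\lfloor N_*^{(2\beta+1)/(1+2\kappa)}\rfloor\le t$ and $N=k^{1/(2\beta+1)}$. Then $m,n\ge N^{1+2\kappa}$. Apply Theorem 5 with $\kappa$ in place of $\varepsilon$. The exceptional set has measure at most $N^{-\kappa}$, so Chebyshev's inequality bounds the median error by $2N^{-\beta+\kappa}$.

The squared error is everywhere at most $(M+\|A^k\|)^2\le4N^{1+\kappa}$. If $n\ge N^{2\beta+2}$, the exceptional set therefore contributes at most $4N^{-2\beta+2\kappa}$ to the mean squared error.

*Step 2: lower bound.* The network (1) has the form (14) with $H=1$ and $\sigma_1(v)=m^{-1/2}\tanh(\sqrt m\,v)$, after dividing the hidden weights by $\sqrt m$. This rescaling only decreases distances between parameters. The standard bound for Gaussian matrices gives $\|W_1^0\|_{\rm op}\le3$ with probability at least $1-e^{-m/2}$.

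If $\min\{m,n\}\le N_*^{1+\kappa}$, the first case of Theorem 7 applies to every iterate. Otherwise $N_*=t^{1/(2\beta+1)}$, and Theorem 5 gives $\|\theta^k-\theta^0\|^2\le N_*^{1+\kappa}$ for all $k\le t$, so the second case applies. Either way, each iterate has error above $N_*^{-(1+\kappa)(\beta+\kappa)}$ outside a set of exponentially small measure. ∎

## 6 The Burgers and Navier–Stokes Equations

We now verify the assumptions for two standard benchmarks. Fix a viscosity $\nu>0$, and consider
$$\partial_\tau U-\nu\Delta U+\mathsf B(U,U)=0\quad\text{on }(0,1)\times\mathbb T^d,\qquad U(0)=u.$$
For Burgers' equation, $d=1$, $\mathcal X=L^2(\mathbb T)$ and $\mathsf B(U,V)=\frac12\partial_x(UV)$. For Navier–Stokes, $d=2$, all spaces consist of divergence-free fields, and $\mathsf B(U,V)$ is the Leray projection of $\operatorname{div}(U\otimes V)$. In both cases $\mathcal X$ carries the $L^2$ norm. We use the trigonometric basis and take $\beta=s/d>1/2$.

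Analytic dependence on the data is classical for such equations (Kuksin, 1982). We include the short argument.

**Proposition 10.** *Let $\mathcal K=\mathcal B_R$, with $R$ arbitrary. The trajectory map $u\mapsto U\in L^2(0,1;H^1)$ satisfies (A2) and (A3). The final-time map $u\mapsto U(1)\in H^1$ satisfies (A2).*

*Proof. Step 1: analyticity.* Let $\mathcal Z=L^2H^1\cap H^1H^{-1}$, which embeds in $C([0,1];L^2)$. For real data there is a unique solution in $\mathcal Z$, bounded in terms of $\|u\|_{L^2}$ (see Temam, 1977). The Hölder and Ladyzhenskaya inequalities give
$$\|\mathsf B(U,V)\|_{L^2H^{-1}}\le C\|U\|_{L^4L^4}\|V\|_{L^4L^4},\qquad\|V\|_{L^4L^4}^2\le C\|V\|_{\mathcal Z}\|V\|_{L^2H^1}. \tag{16}$$
Thus $U\mapsto(\partial_\tau U-\nu\Delta U+\mathsf B(U,U),\,U(0))$ is a continuous polynomial map from $\mathcal Z$ to $L^2H^{-1}\times\mathcal X$. Its derivative at any real $U$ is invertible, by the Galerkin method, Gronwall's lemma and the estimate
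$$|\langle\mathsf B(U,V)+\mathsf B(V,U),V\rangle|\le\tfrac\nu2\|V\|_{H^1}^2+C\|U\|_{L^4}^4\|V\|_{L^2}^2 .$$
The holomorphic inverse function theorem extends $u\mapsto U\in\mathcal Z$ to a complex ball around each real datum. These extensions agree on overlaps, because they agree at real points. Compactness of $\mathcal K$ gives (A2).

*Step 2: the final time.* For complex data in this neighborhood, $V=\tau U$ solves the linear equation
$$\partial_\tau V-\nu\Delta V+U\cdot\nabla V=U,\qquad V(0)=0,$$
with the Leray projection when $d=2$. Testing its Galerkin approximations against $-\Delta\overline V$ gives
$$\tfrac{d}{d\tau}\|\nabla V\|_{L^2}^2\le C\|U\|_{L^4}^4\|\nabla V\|_{L^2}^2+C\|U\|_{L^2}^2 .$$
So $U(1)$ is bounded in $H^1$. A map that is bounded in $H^1$ and holomorphic into $L^2$ is holomorphic into $H^1$.

*Step 3: the inverse.* Let $V=U_1-U_2$ be the difference of two solutions with data in $\mathcal K$. The equation for $V$ and (16) give
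$$\|V\|_{\mathcal Z}\le C\|V\|_{L^2H^1}+C\|V\|_{\mathcal Z}^{1/2}\|V\|_{L^2H^1}^{1/2}.$$
Hence $\|V(0)\|_{L^2}\le C\|V\|_{\mathcal Z}\le C\|V\|_{L^2H^1}$, which is (A3). ∎

**Corollary 11.** *For either equation, Theorem 5 holds for both maps and for every distribution on a ball of $H^s$, $s>d/2$. For the trajectory map, let $\mu$ be the Gaussian measure $\mathcal N(0,(I-\Delta)^{-s-d/2})$ conditioned on $\mathcal B_R$, with $R$ large. Then, in the sense of Theorem 9, the best median error within $t$ steps is*
$$\min\{m,\ n,\ t^{d/(2s+d)}\}^{-s/d+o(1)}.$$

*Proof.* Only (A4) remains. Before conditioning, $u_j=\gamma_jZ_j$ with independent standard normal $Z_j$ and $\gamma_j\asymp j^{-\beta-1/2}$. By Chebyshev's inequality, with probability at least $1/2$ we have $\sum_{2^l\le j<2^{l+1}}Z_j^2\le4\cdot2^l$ for all $l\ge0$. On this event $u\in\mathcal B_R$, provided $R$ is large.

If $u$ lies in a ball of radius $\tau$, then $(Z_1,\dots,Z_k)$ lies in a Euclidean ball of radius $C\tau k^{\beta+1/2}$. That ball has volume at most $(C\tau k^\beta)^k$, and the Gaussian density is at most $1$. Conditioning at most doubles the probability. Taking $\tau=k^{-\beta-\kappa}$ proves (A4). ∎

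## 7 Conclusions

Under (A1)–(A4), the network (1) reaches median error $\epsilon$ with about $\epsilon^{-d/s}$ neurons, $\epsilon^{-d/s}$ examples and $\epsilon^{-2-d/s}$ steps, and it needs each of these amounts. The benchmark exponent $s/d$ is therefore correct for the width of a trained network, provided training lasts long enough.

The exponent in training time is $s/(2s+d)$, which stays below $1/2$ however smooth the inputs are. For Burgers trajectories with $s=d=1$, the law is $\max\{m^{-1},n^{-1},t^{-1/3}\}$. Once the width exceeds $t^{1/3}$, further growth does not change the exponent of the error. This is a rigorous instance of the optimization-limited plateau that Hao (2026) observed.

## 8 Discussion and Future Work

First, the lower bounds require (A3), which fails for a smoothing final-time map on a full Sobolev ball. For $u\mapsto U(1)$ we prove only the upper bound, and we expect the true exponents to be larger. Hao's experiments use that map, a deep Fourier neural operator and Adam, so our theorems do not predict her fitted exponent. Our results are also asymptotic, and the proofs give very large thresholds.

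Second, at the optimal width our analysis uses the projection in (2). We have shown it to be inactive only for $m\ge t^{3/2}$. Removing it at smaller widths would require control of the motion of each individual neuron.

Third, Corollary 8 shows that feature learning does not improve the time exponent for these operators. This contrasts with the improvement predicted for hard scalar targets by Bordelon et al. (2024b). The corollary leaves room for gains from momentum, adaptive preconditioning, input whitening and weight sharing. The exact exponents for those methods remain open.

## References

- B. Adcock, N. Dexter and S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. *NeurIPS*, 2024.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
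- B. Bordelon, A. Atanasov and C. Pehlevan. A dynamical model of neural scaling laws. arXiv:2402.01092, 2024a.
- B. Bordelon, A. Atanasov and C. Pehlevan. How feature learning can improve neural scaling laws. arXiv:2409.17858, 2024b.
- S. Brugiapaglia, N. R. Franco and N. H. Nelsen. A short tour of operator learning theory. arXiv:2603.00819, 2026.
- S. Cao, R. Guo, D. Z. Huang and N. Liu. Operator Barron regularity for elliptic equations and application to neural operator approximation. arXiv:2610.37101, 2026.
- N. Chandramoorthy, D. Sanz-Alonso and N. Waniorek. From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320, 2026.
- A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36, 2016.
- J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68, 2004.
- N. Hao. Quantitative Sobolev approximation bounds for neural operators with empirical validation on Burgers' equation. arXiv:2605.08170, 2026.
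- L. Herrmann, C. Schwab and J. Zech. Neural and spectral operator surrogates. arXiv:2207.04950, 2022.
- L. D. Hoang, S. Wang and J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
- S. B. Kuksin. Diffeomorphisms of function spaces corresponding to quasilinear parabolic equations. *Mat. Sb.* 117, 1982.
- S. Lanthaler, S. Mishra and G. E. Karniadakis. Error estimates for DeepONets. *Trans. Math. Appl.* 6, 2022.
- S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. *IMA J. Numer. Anal.* 46, 2026.
- Z. Li et al. Fourier neural operator for parametric partial differential equations. arXiv:2010.08895, 2020.
- L. Lin, J. Wu, S. Kakade, P. Bartlett and J. Lee. Scaling laws in linear regression: compute, parameters, and data. *NeurIPS*, 2024.
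- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- M. Nguyen and N. Mücke. Optimal convergence rates for neural operators. arXiv:2412.17518, 2024.
- E. Paquette, C. Paquette, L. Xiao and J. Pennington. 4+3 phases of compute-optimal neural scaling laws. *NeurIPS*, 2024.
- N. Reinhardt, S. Wang and J. Zech. Statistical learning theory for neural operators. arXiv:2412.17582, 2024.
- Y. Ren, E. Nichani, D. Wu and J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv preprint, 2025.
- R. Temam. *Navier–Stokes Equations: Theory and Numerical Analysis*. North-Holland, 1977.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
- S. Wojtowytsch and W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Trans. Artif. Intell.* 1, 2020.
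- G. Yang, J. Simon and J. Bernstein. A spectral condition for feature learning. arXiv preprint, 2023.

## Appendix A: Definitions and Theorems

### A.1 Gaussian Polynomials

Let $Z$ be a standard Gaussian vector. The orthonormal Hermite polynomials satisfy
$$\mathbb E[H_\alpha(Z)e^{iv\cdot Z}]=\frac{(iv)^\alpha}{\sqrt{\alpha!}}\,e^{-|v|^2/2}.$$
In one variable, $H_{2j+1}(0)=0$ and $H_{2j}(0)=(-1)^j\sqrt{(2j)!}/(2^jj!)$, so $|H_\alpha(0)|\le1$. A polynomial $F$ of degree at most $p$ satisfies $\|F(Z)\|_{L^4}\le3^{p/2}\|F(Z)\|_{L^2}$ and $\mathbb E|\nabla F(Z)|^2\le p\,\mathbb EF(Z)^2$. See Janson (1997).

### A.2 Polynomials on an Interval

The classical Legendre polynomial of degree $l$ is bounded by $1$ on $[-1,1]$, and by $(|v|+\sqrt{v^2-1})^l$ at real points $v$ outside. Its mean square on $[-1,1]$ is $1/(2l+1)$. A polynomial $\pi$ of degree at most $k$ satisfies the Markov inequality $\|\pi'\|_{L^2(-1,1)}\le Ck^2\|\pi\|_{L^2(-1,1)}$.

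Suppose a function is holomorphic and bounded by $1$ inside the Bernstein ellipse of parameter $\varrho>1$. Then its Chebyshev truncation of degree $k$ has error at most $2\varrho^{-k}/(\varrho-1)$ on $[-1,1]$. Section 4 uses this with $\varrho=1+cL^{-2}$.

### A.3 Eigenvalue Tails

Let $\psi$ be a random vector with second-moment operator $\Sigma$. Suppose its mean squared distance from a fixed $k$-dimensional subspace is at most $e$. Then the eigenvalues of $\Sigma$ after the first $k$ sum to at most $e$. Consequently
$$\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]\le k+e/\lambda,\qquad\log\det(I+\Sigma/\lambda)\le k\log(1+\operatorname{tr}\Sigma/\lambda)+e/\lambda.$$

### A.4 Uniform Deviations

Let $T_1,\dots,T_m$ be i.i.d. bounded linear maps from a separable Hilbert space to a Euclidean space. Let $\varphi$ be $3$-Lipschitz with values in $[0,1]$. With probability at least $1-e^{-2ma^2}$,
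$$\sup_{\|f\|^2\le2}\Big(\mathbb E\varphi(T_1f)-\frac1m\sum_i\varphi(T_if)\Big)\le C\Big(\frac{\mathbb E\|T_1\|_{\rm HS}^2}{m}\Big)^{1/2}+a.$$
Indeed, with independent random signs, the contraction inequality of Maurer (2016) gives
$$\mathbb E\sup_f\sum_i\epsilon_i\varphi(T_if)\le3\sqrt2\,\mathbb E\sup_f\sum_{i,k}\epsilon_{ik}(T_if)_k\le6\big(m\,\mathbb E\|T_1\|_{\rm HS}^2\big)^{1/2}.$$
Symmetrization and McDiarmid's inequality complete the proof.

### A.5 Matrix Concentration

Let $Y_1,\dots,Y_n$ be i.i.d. positive semidefinite matrices with mean $S\preceq I$ and $\|Y_k\|\le T$, where $1\le T\le n/C$. With probability at least $1-4(1+\operatorname{tr}S)e^{-cn/T}$,
$$S\preceq\frac1n\sum_kY_k+\frac12I.$$
This is the Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1), applied to $(S-Y_k)/n$. The total variance is at most $(T/n)(S+vv^\top)$ for any unit vector $v$, and this matrix has intrinsic dimension at most $1+\operatorname{tr}S$.

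## Appendix B: Fourier Neural Operators

The upper bound also holds for a Fourier neural operator (Li et al., 2020) with one hidden layer and no skip connection. Take $\mathcal X=L^2(\mathbb T)$ and $\mathcal Y=\mathbb R$ in (1), and define
$$\mathcal F_\theta(u)(x)=\mathcal G_\theta\big(u(\cdot+x)\big)=\frac1{\sqrt m}\sum_ia_i\tanh\big(b_i+(\kappa_i*u)(x)\big).$$
Each $\kappa_i$ is a trigonometric polynomial with trainable coefficients. Train $\mathcal F_\theta$ by (2) on the final-time Burgers map, with the $L^2(\mathbb T)$ loss.

**Corollary 12.** *Let $\mu$ be any distribution on a ball of $H^s(\mathbb T)$, with $s>1/2$, and put $\beta=s$. Take $h,\varepsilon,N,m,n,t$ as in Theorem 5. With overwhelming probability, there is a set $E$ of pairs $(u,x)$ whose complement has $\mu\otimes dx$-measure at most $N^{1+\varepsilon}/n$, and*
$$\Big(\int_E|U(1,x)-\mathcal F_{\theta^t}(u)(x)|^2\,d\mu\,dx\Big)^{1/2}\le N^{-s+\varepsilon}.$$
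*Here $dx$ is the uniform probability measure on $\mathbb T$.*

*Proof.* Take the ball centered at $0$, so that it is translation invariant. By Proposition 10 and the embedding $H^1(\mathbb T)\subset C(\mathbb T)$, the functional $u\mapsto U(1,0)$ satisfies (A2). The equation commutes with translations. The training loss is therefore the loss of $\mathcal G_\theta$ for this functional, with $\mu_n$ replaced by its average over translations.

Average $\mu$ in the same way. Steps 1–4 of Theorem 5 hold for arbitrary probability measures independent of $W^0$. In Step 5, apply Appendix A.5 to the averages of $\psi\psi^\top$ over the translates of each sample. These matrices are i.i.d., with the required mean and norm bound, so the rest of the proof is unchanged. ∎
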